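# Optimal stochastic regret for bandit algorithms that withstand adversaries of bounded influence

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm with $O(\log n)$ stochastic pseudo-regret can have $\tilde O(\sqrt n)$ expected regret against oblivious adversaries, but not against adaptive ones (Auer and Chiang, 2016). We determine how much adaptivity this separation needs. An adversary has *influence* $m$ if one choice of the player changes the later mean rewards by at most $m$ in total. This includes adversaries that remember only the last $m$ choices.

For a unique best arm, smallest gap $\Delta$, $n\ge\mathrm{poly}(K/\Delta)$, and $1\le m\le n$, we show that protection against these adversaries costs stochastic pseudo-regret
$$\Theta\Big(\log n\cdot\log\frac{2m}{\Delta}\cdot\sum_{i:\Delta_i>0}\frac1{\Delta_i}\Big).$$
The lower bound holds even if expected regret $n^{\alpha}$, $\alpha<1$, is tolerated. The matching algorithm has expected regret $O(\sqrt{Kn\log n})$.

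## 1 Introduction

We study a player who faces $K\ge2$ arms for a known number $n\ge K$ of time steps. At time $t$ it picks an arm $I_t$ and collects the reward $x_{I_t}(t)\in[0,1]$, while the other rewards $x_i(t)$ stay hidden. Its regret and pseudo-regret are
$$R(n)=\max_i\sum_{t=1}^n\big[x_i(t)-x_{I_t}(t)\big],\qquad \overline R(n)=\max_i\mathbb E\sum_{t=1}^n\big[x_i(t)-x_{I_t}(t)\big].$$
For a fixed table of rewards, $\mathbb E R(n)=\overline R(n)$. When the rewards react to the player, the best arm in hindsight is random, and $\mathbb ER(n)$ can be much larger. We ask what it costs on stochastic problems to control $\mathbb E R(n)$ when these reactions are of limited size.

### 1.1 Previous results

The optimal pseudo-regret for stochastic rewards grows like $\log n$ (Lai and Robbins, 1985). Against adaptive adversaries, Exp3.P has regret $\tilde O(\sqrt{Kn})$ with high probability (Auer et al., 2002). Bubeck and Slivkins (2012) combined the latter guarantee with $O((\log n)^2)$ stochastic pseudo-regret.

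Auer and Chiang (2016) showed that the need for the second logarithm depends on the notion of regret. Their algorithm SAPO has $O(\log n)$ stochastic and $O(K\sqrt{n\log n})$ adversarial pseudo-regret. On the other hand, every player with stochastic pseudo-regret $O((\log n)^\beta)$, $\beta<2$, has nearly linear expected regret against some adaptive adversary.

Tsallis-INF (Zimmert and Seldin, 2021) later attained the optimal order of both pseudo-regrets. Lee et al. (2021) extended the $(\log n)^2$ upper and lower bounds to linear bandits.

### 1.2 Summary of new results

The adversary of Auer and Chiang counts the plays of an arm and changes the rewards permanently when the count passes a threshold. A single play can therefore change the total reward of an arm by $\Omega(n)$.

We show that far weaker adversaries suffice. Against a player with stochastic pseudo-regret $O((\log n)^\beta)$, $1\le\beta<2$, it is enough to remember the last $\exp(O((\log n)^{\beta-1}))$ choices. Thus for every $\alpha<1$, both SAPO and Tsallis-INF have expected regret above $n^\alpha$ against an adversary with *constant* memory.

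We also show that this is as far as their lower bound can be pushed. For every constant $m$, our algorithm has $O(\log n)$ stochastic pseudo-regret and $O(\sqrt{Kn\log n})$ *expected* regret against all adversaries with influence $m$. For general $m$, our upper and lower bounds agree in their dependence on $n$, $m$, $K$, and the gaps. The extra factor $\log(2m/\Delta)$ involves the smallest gap, and it applies even to arms whose own gap is large.

The main difficulty lies in the upper bound. A player that explores this little overlooks a change of the rewards with significant probability. It must make up for this in the runs where it notices the change. For pseudo-regret it suffices to beat the arm that has changed. For expected regret the player has to beat *all arms at once*, against an adversary that reacts to the attempt, and without knowing whether it noticed the change in time.

## 2 Definitions and statement of results

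Let $\mathcal H_t$ be the past up to time $t$, including unobserved rewards and the player's randomization. Given $\mathcal H_{t-1}$, the reward vector $x(t)$ is independent of the player's randomization at time $t$. We write $f(t)=\mathbb E[x(t)\mid\mathcal H_{t-1}]$ and $a^+=\max\{a,0\}$. Logarithms are natural.

### 2.1 Stochastic multi-armed bandit problems

Here all rewards are independent, and those of arm $i$ have a fixed distribution with mean $\mu_i$. Let $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$, and $\Delta=\min_{i:\Delta_i>0}\Delta_i$. If $T_i(n)$ counts the plays of arm $i$, then $\overline R_{\rm sto}(n)=\sum_i\Delta_i\,\mathbb ET_i(n)$.

### 2.2 Adversarial multi-armed bandit problems

An adversary has **influence $m$** if $f(t)=F_t(I_1,\dots,I_{t-1})$ for fixed functions $F_t$ that satisfy
$$\sum_{t=1}^n\big\|F_t(a_1,\dots,a_{t-1})-F_t(a'_1,\dots,a'_{t-1})\big\|_\infty\le m\cdot\#\{t:a_t\ne a'_t\}$$
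for all $a,a'\in\{1,\dots,K\}^n$. It has **memory $m$** if each $F_t$ depends only on its last $m$ arguments. The dependence on $t$ is unrestricted. The functions may also be drawn at random before the game, in which case we condition on the draw.

Memory $m$ implies influence $m$. Oblivious adversaries have influence $0$. Every adaptive adversary has influence $n$, as one sees by fixing its random bits.

**Theorem 1** (Bubeck and Cesa-Bianchi, 2012, Theorem 3.3). *Against any adaptive adversary, suitably tuned Exp3.P has regret $O(\sqrt{nK\log(K/\delta)})$ with probability at least $1-\delta$.*

### 2.3 Results

We begin with the lower bound.

**Theorem 2.** *For each $\alpha\in[1/2,1)$ there are $c_\alpha,C_\alpha>0$ with the following property. Take a Bernoulli problem with means in $[1/4,1/2]$ and a unique best arm, and integers $n\ge(K/\Delta)^{C_\alpha}$ and $1\le m\le n$. If a player has $\mathbb ER(n)\le n^\alpha$ against all adversaries with influence $m$, then on this problem*
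$$\overline R_{\rm sto}(n)\ge c_\alpha\log n\,\log\frac{2m}\Delta\sum_{i:\Delta_i>0}\frac1{\Delta_i}.$$
*If moreover $\overline R_{\rm sto}(n)\le n^{1/8}$, then every suboptimal arm has*
$$\mathbb ET_i(n)\ge c_\alpha\frac{\log n\,\log(2m/\Delta)}{\Delta_i^2}.$$
*If the guarantee is assumed only against adversaries with memory $m$, both bounds hold with $\log(2m)$ in place of $\log(2m/\Delta)$.*

Section 3 describes the algorithm SABI (Stochastic and Adversarial with Bounded Influence), which has the following guarantees.

**Theorem 3.** *There are absolute constants $C_{\rm sto},C_{\rm adv}$ such that SABI with parameter $1\le m\le n$ satisfies:*

- *On a stochastic problem with a unique best arm and $C_{\rm sto}\log n\,\log(2m/\Delta)\sum_{i:\Delta_i>0}\Delta_i^{-2}<n^{1/4}$, with probability at least $1-1/n$ all suboptimal arms have*
$$T_i(n)\le C_{\rm sto}\frac{\log n\,\log(2m/\Delta)}{\Delta_i^2}.$$
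*Hence $\overline R_{\rm sto}(n)\le C_{\rm sto}\log n\,\log(2m/\Delta)\sum_{i:\Delta_i>0}\Delta_i^{-1}+1$.*
- *Against every adversary with influence $m$, $\ \mathbb ER(n)\le C_{\rm adv}\sqrt{Kn\log n}$.*
- *Against every adaptive adversary, $\ \overline R(n)\le C_{\rm adv}\sqrt{Kn\log n}$.*

For $\alpha>1/2$ and $C_\alpha$ large enough, the condition $n\ge (K/\Delta)^{C_\alpha}$ of Theorem 2 implies both the gap condition and $C_{\rm adv}\sqrt{Kn\log n}\le n^\alpha$. So the two theorems match up to a factor depending only on $\alpha$. For the two-armed setting of Auer and Chiang they give the following.

**Corollary 4.** *Let $K=2$, $1\le\beta<2$, $\alpha<1$, and let $n$ be large. A player with pseudo-regret $O((\log n)^\beta)$ on stochastic problems with gap $1/8$ has expected regret above $n^\alpha$ against an adversary with memory $\exp(O((\log n)^{\beta-1}))$. Conversely, some such player has expected regret $O(\sqrt{n\log n})$ against all adversaries with memory at most $\exp((\log n)^{\beta-1})$.*

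**Remark 5.** SABI needs an upper bound on $m$. By Corollary 4, no player with logarithmic pseudo-regret can serve all constant $m$. Letting $m$ grow slowly with $n$ serves them all, at the cost of an arbitrarily slowly growing factor.

For the smaller class of adversaries with memory $m$, our bounds match if $\Delta$ is fixed or if $m\ge1/\Delta$. We leave open whether this class requires the term $\log(1/\Delta)$.

### 2.4 Comparison with related work

The closest work is that of Auer and Chiang (2016), whose results concern the endpoints $m=0$ and $m=n$. We take three ideas from them: geometric phases in the lower bound, weak tests that intensify after suspicious observations, and compensation by negative regret. Monitoring a stochastic algorithm and falling back on Exp3.P goes back to Bubeck and Slivkins (2012). The new parts are the two adversaries in the lower bound, the investment stage of the algorithm, and the comparison of early and late alarms.

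Bounded memory was studied by Merhav et al. (2002), Arora et al. (2012), and Cesa-Bianchi et al. (2013). Hu et al. (2026) instead put a budget on the aggregate sensitivity to the history. These restrictions serve to control policy regret. We keep the ordinary regret, for which restricting the adversary matters because of the simultaneous stochastic guarantee.

SABI uses several standard components:

- successive elimination (Even-Dar et al., 2006);
- a CUSUM statistic (Page, 1954), which drives a sampling rule resembling log-barrier updates (Wei and Luo, 2018);
- the statistic of Shiryaev (1963) and Roberts (1966), with the multiplicative factors of Cesa-Bianchi et al. (2007).

Profiting from a trend while losing almost nothing against a default action is the theme of Even-Dar et al. (2008) and Kapralov and Panigrahy (2011).

### 2.5 Proof sketch of the lower bound (Theorem 2)

The full proof is in Appendix B. Let arm 1 be optimal and let arm 2 have gap $\Delta$. Suppose that arm $j$ is played $\overline T$ times on average during a phase $(t,4t]$. If its mean is raised to $\mu_1+\Delta_j$ in this phase, then with probability $\exp(-O(1+\Delta_j^2\overline T))$ the player stays with arm 1 and has regret $\Delta_jt$. The adversary must keep the other runs from having large negative regret. It has two ways to do so.

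First, it can withdraw the increase for about $m/\Delta_j$ steps after each play of arm $j$. The player then beats arm 1 by only $O(\Delta_j^2t/m)$.

Second, it can raise arm 2 in proportion to the recent frequency of plays of arms other than 1. Whatever the player gains from arm $j$ is then also credited to arm 2, so the player beats arm 2 by only about $\Delta t$.

The probability of staying with arm 1 can therefore be at most about $\min\{\Delta_j/m,\Delta/\Delta_j\}\le\sqrt{\Delta/m}$. This forces $\overline T\gtrsim\log(m/\Delta)/\Delta_j^2$ in each of $\Omega(\log n)$ phases.

## 3 The SABI algorithm

Let $A=\lceil8\sqrt{Kn\log n}\rceil$. We assume $A<n$, since otherwise the adversarial bounds are trivial and the gap condition fails. Then $n>800$ and $A\ge16\sqrt n$.

---

**Algorithm 1: SABI.** Input: $K$, $n$, $m$.

**Stage 1 (elimination, steps $1,\dots,A$).** Start with $\theta=0$ and all arms active. In sweep $k=1,2,\dots$ play each active arm once. Let $\hat\mu_i$ be their sample means, $\hat\mu^*$ the largest of these, and $\omega_k=\sqrt{2(\log n)/k}$. After the sweep:

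- set $\theta\leftarrow\max\{\theta,\hat\mu^*-\omega_k\}$;
- evict each active arm $i$ with $\hat\mu_i\le\hat\mu^*-4\omega_k$, and set $g_i=\omega_k$.

Once a single arm is left, play it until time $A$. If several are left at time $A$, go to Stage 4. Otherwise call the remaining arm the *leader*, relabel it as arm 1, and set for $i\neq1$
$$g=\min_{j\ne1}g_j,\quad L=34\log\frac mg,\quad\theta_i=\theta-g_i,\quad b_i=\frac{192L}{g_i^2},\quad\lambda_i=\frac{g_i}{24L}.$$

**Stage 2 (testing, steps $A+1,\dots,\tau$).** Start with $V_i(A)=1$. At time $t$ play arm $i\ne1$ with probability $p_i(t)=b_i/(tV_i(t-1))$, and otherwise play the leader. Update
$$V_i(t)=\min\Big\{1,\;V_i(t-1)\big(1-\lambda_i(x_i(t)-\theta_i)\mathbb I[I_t=i]\big)\Big\}.$$
Let $N(t)=\#\{A<s\le t:I_s\ne1\}$. The stage ends at the first $\tau\ge A$ at which $\tau=n$ or one of three *alarms* occurs:
$$\text{(a) }N(\tau)\ge n^{1/4},\qquad\text{(b) }\sum_{A<s\le\tau}[\theta-x_{I_s}(s)]\ge A,\qquad\text{(c) }\sum_{i\ne1}p_i(\tau+1)>1.$$

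**Stage 3 (investment, steps $\tau+1,\dots,\sigma$).** The parameters $q,\zeta,\gamma,\epsilon,h$ are given in Section 3.2. Start with $S_i(\tau)=1$ for $i\ne1$, and write
$$S(t)=\sum_{i\ne1}S_i(t),\qquad\pi_i(t)=\frac{S_i(t-1)}{S(t-1)},\qquad U(t)=\frac1\zeta\Big(\log\frac{S(t)}{n^5}\Big)^+.$$
At time $t$ do exactly one of the following:

- with probability $q$ for each $i\in\{1,\dots,K\}$, play arm $i$ as an *exploration*;
- with probability $\gamma(t)U(t-1)\pi_i(t)$ for each $i\ne1$, play arm $i$ as an *investment*;
- otherwise play the leader.

For $i\ne1$ update
$$\hat z_i(t)=\frac{x_i(t)\mathbb I[i\text{ explored}]-x_1(t)\mathbb I[1\text{ explored}]}q,\qquad S_i(t)=S_i(t-1)\big(1+\zeta\hat z_i(t)\big)+1.$$
The stage ends at the first $\sigma\ge\tau$ with $\sigma=n$ or $U(\sigma)+\epsilon(\sigma)\ge h(\sigma)$.

**Stage 4.** Run Exp3.P with $\delta=1/n$ on the remaining steps.

---

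### 3.1 Testing and investing

In Stage 2, rewards above the threshold $\theta_i$ lower $V_i$ and so raise the sampling rate of arm $i$. An arm that improves substantially escapes the alarms only with probability polynomially small in $g/m$.

After an early alarm, the leader is still far ahead of all other arms. Stage 3 gives up part of this lead in order to outperform the leader itself. The statistic $U(t)$ is a lower confidence bound on how much some arm has recently gained on the leader. After a late alarm there may be no lead left, and the player cannot tell the two cases apart.

Two features limit the damage. Investments are proportional to $U$, so the adversary's reaction to them can amplify an existing rise of an arm but cannot create one. Also, the tolerated rise $h(t)$ decreases with time, so the player does not pursue very slow rises, from which it could gain little.

### 3.2 Choice of parameters

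Stage 3 uses
$$q=\frac1m\sqrt{\frac{\log n}{Kn}},\qquad r=\sqrt{\frac{\log n}{q\tau}},\qquad\zeta=qr,$$
$$\epsilon(t)=12rt,\qquad h(t)=\frac{g\tau^2}{12t},\qquad\gamma(t)=\frac{\tau}{8mt^2}.$$
We will use the relations
$$mKqn\le\frac A8,\qquad\frac{\log n}{mq}\le\frac A8,\qquad\sum_{t>\tau}\gamma(t)\le\frac1{8m}.\tag{1}$$
If Stage 3 is not empty, then $\epsilon(\tau)<h(\tau)$, and hence $|\zeta\hat z_i(t)|\le r<1/2$. Its probabilities are valid because $Kq\le1/8$ and $\gamma(t)U(t-1)\le\gamma(t)h(t-1)\le1/8$. No constants have been optimized.

## 4 Preliminaries for the analysis of SABI

In this section and the next we condition on $\mathcal H_A$ and assume that Stage 1 has produced a leader. The three lemmas of this section hold for any adaptive adversary. Let
$$z_i(t)=f_i(t)-f_1(t)$$
be the advantage of arm $i$ over the leader. We use $N(t)$ also for $t>\tau$.

**Lemma 6.**

(a) *For $i\ne1$, $\ n^{-1/2}\le g_i\le1/4$ and $0\le\theta_i\le\theta\le1$.*

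(b) *For $t\le\tau$, $\ N(t)\le n^{1/4}+1$ and $\sum_{A<s\le t}[\theta-x_{I_s}(s)]\le A+1$.*

(c) *For $i\ne1$ and $A\le u\le t\le\tau$,*
$$\sum_{u<s\le t}\frac{\mathbb I[I_s=i]}{p_i(s)}\,[x_i(s)-\theta_i]\le\frac{g_it}8.$$

*Proof.* When arm $i$ is evicted, $4g_i\le\hat\mu^*\le1$ and $\theta\ge\hat\mu^*-g_i$. Together with $k\le n$ this gives (a). Statement (b) follows from the first two alarms.

For (c), let $W(s)=g_isV_i(s)/8$, which lies in $[0,g_is/8]$. Since $g_i\lambda_i/8=1/b_i$, the update of $V_i$ gives
$$W(s)\le W(s-1)+\frac{g_i}8-\frac{\mathbb I[I_s=i]}{p_i(s)}[x_i(s)-\theta_i].$$
Sum this over $u<s\le t$. ∎

Put $\eta=e^{-L}+n^{-64}$. By Lemma 6(a) and $m\le n$,
$$\eta\le g^{33}/m,\qquad\text{and}\qquad\eta\le n^{-8}\ \text{ if }m>n^{1/4}.\tag{2}$$

**Lemma 7.** *For $i\ne1$ and $A<v\le n$,*
$$\mathbb P\Big\{\tau\ge v,\ \sum_{A<s\le v}z_i(s)>3A-\frac{gv}2\Big\}\le\eta\;\mathbb P\Big\{\tau\ge\frac{gv}8\Big\}.$$

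For Stage 3, define the current *rise* and the *gain* over the leader by
$$X(t)=\max_{i\ne1}\ \max_{\tau\le u\le t}\ \sum_{u<s\le t}z_i(s),\qquad\Gamma=\sum_{\tau<t\le\sigma}\big[x_{I_t}(t)-x_1(t)\big].$$

**Lemma 8.**

(a) *There is an event $\mathcal G$ of probability at least $1-3/n$ on which, for all $\tau\le t\le\sigma$,*
$$U(t)\le X(t)\le U(t)+\epsilon(t),$$
$$N(t)-N(\tau)\le2Kqn+2\sum_{\tau<s\le t}\gamma(s)U(s-1)+\log n.$$

(b) $\mathbb E\Gamma\ge\frac12\mathbb E\big[\gamma(\sigma)U(\sigma)^2\big]-A/4$.

Lemmas 7 and 8 are proved in Appendix C. By the stopping rule of Stage 3, on $\mathcal G$ we have
$$X(t)<h(t)\le g\tau/12\quad\text{for }\tau\le t<\sigma,\qquad X(\sigma)\le g\tau/12+1.\tag{3}$$

## 5 Analysis of SABI for adversarial bandits

Stages 1 and 4 contribute $O(A)$ to the expected regret, by Theorem 1. This also settles the case in which there is no leader.

The regret against arm $i$ during Stages 2 and 3 is at most $\sum_{A<s\le\sigma}[x_i(s)-x_1(s)]+N(\tau)-\Gamma$. By the Hoeffding–Azuma inequality, the sum exceeds $\sum_{A<s\le\sigma}z_i(s)+A$ with probability at most $n^{-64}$. Hence
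$$\mathbb ER(n)\le\mathbb E\Lambda^+-\mathbb E\Gamma+O(A),\qquad\text{where }\ \Lambda=\max_{i\ne1}\sum_{A<s\le\sigma}z_i(s).\tag{4}$$
Note also that
$$\Lambda\le\max_{i\ne1}\sum_{A<s\le\tau}z_i(s)+X(\sigma).\tag{5}$$

### 5.1 Arbitrary adaptive adversaries

We first bound the pseudo-regret. Against the leader, Stages 2 and 3 cost at most $\mathbb E[N(\tau)-\Gamma]=O(A)$. Against an arm $i\ne1$, write
$$x_i(s)-x_{I_s}(s)=[x_i(s)-\theta_i]-g_i+[\theta-x_{I_s}(s)].$$
The sum in Lemma 6(c), taken over $(A,\tau]$, has the same expectation as $\sum_{A<s\le\tau}[x_i(s)-\theta_i]$. So Stage 2 costs at most $-\frac78g_i\mathbb E\tau+O(A)$ in expectation. By (3) and Lemma 8(b), Stage 3 costs at most $\frac1{12}g\,\mathbb E\tau+O(A)$. This proves the third claim of Theorem 3.

Next let $m>n^{1/4}$. By Lemma 7, (2), and a union bound over $i$ and $v$, the maximum in (5) is at most $3A-g\tau/2$ with probability at least $1-n^{-6}$. On $\mathcal G$ we then have $\Lambda\le4A$ by (3). Thus (4) and Lemma 8(b) give $\mathbb ER(n)=O(A)$, whatever the influence of the adversary.

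For the rest of this section, $m\le n^{1/4}$ and the adversary has influence $m$.

### 5.2 Gains and losses in terms of the baseline

Let $y_i(s)$ be the value that $z_i(s)$ would take if only the leader were played after time $A$. This *baseline* is deterministic, given $\mathcal H_A$. Comparing the sequences $(I_1,\dots,I_t,1,\dots,1)$ and $(I_1,\dots,I_A,1,\dots,1)$ gives
$$\sum_{A<s\le t}\max_i|z_i(s)-y_i(s)|\le2mN(t).\tag{6}$$
For $t\le\tau$ the right side is at most $4\sqrt n\le A$. Define
$$Y(t)=\max_{i\ne1}\sum_{A<s\le t}y_i(s),\qquad B(u,t)=\max_{i\ne1}\ \max_{u\le v\le v'\le t}\ \sum_{v<s\le v'}y_i(s),$$
and let $X^*(t)=\max_{\tau\le s\le t}X(s)$. The next lemma says that the actual rise is comparable to the rise of the baseline.

**Lemma 9.** *On $\mathcal G$, for $\tau\le t\le\sigma$,*
$$\tfrac12X^*(t)-A\le B(\tau,t)\le\tfrac32X^*(t)+A.$$

*Proof.* Lemma 8(a) and (1) give
$$2mN(t)\le4\sqrt n+\frac A2+\frac{X^*(t)}2+2n^{1/4}\log n\le A+\frac{X^*(t)}2.$$
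By (6), $|X^*(t)-B(\tau,t)|\le2mN(t)$. ∎

For $A\le u\le n$ let
$$d(u)=\min\Big\{t\in[u,n]:B(u,t)\ge A+\frac{gu}8\Big\},\qquad G(u)=\frac{g^2u^5}{4608\,m\,d(u)^4}.$$
If there is no such $t$, set $d(u)=\infty$ and $G(u)=0$.

**Lemma 10.** $\mathbb E\Gamma\ge\mathbb EG(\tau)-2A$.

*Proof.* Assume $\mathcal G$ and $d=d(\tau)\le n$. Suppose that $U(t)+\epsilon(t)<h(t)$ for all $t\in[\tau,d]$. Then $X^*(d)<g\tau/12$, and Lemma 9 gives $B(\tau,d)<A+g\tau/8$, a contradiction.

Hence $\sigma\le d$ and $U(\sigma)+\epsilon(\sigma)\ge h(\sigma)$, which implies $U(\sigma)^2\ge h(\sigma)^2/2-\epsilon(\sigma)^2$. Therefore
$$\frac{\gamma(\sigma)U(\sigma)^2}2\ge\frac{g^2\tau^5}{4608\,m\sigma^4}-\frac{9\log n}{mq}\ge G(\tau)-\frac{9A}8.$$
The inequality between the outer terms is trivial if $d(\tau)=\infty$. Since $G\le n$ and $\mathbb P(\mathcal G^c)\le3/n$, Lemma 8(b) completes the proof. ∎

We now classify the possible alarm times $t\in[A,n]$. Both of the following properties are deterministic.

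- The time $t$ is **safe** if $Y(t)\le4A-gt/2$. In particular, $A$ is safe.
- The time $t$ is **critical** if it is unsafe and $d(u)\le t^2/u$ for every safe $u<t$.

**Lemma 11.** *On $\mathcal G$, $\ \Lambda^+\le11A+2\tau\,\mathbb I[\tau\text{ is critical}]$.*

*Proof.* By (3) and (5), $\Lambda\le2\tau$. So we assume $\Lambda>11A$ and show that $\tau$ is critical. By (5) and (6),
$$Y(\tau)+X(\sigma)>10A.\tag{7}$$
Together with (3), this shows that $\tau$ is unsafe. Now let $u<\tau$ be safe.

*Case 1: $Y(\tau)\ge5A-gu/4$.* Then $B(u,\tau)\ge Y(\tau)-Y(u)\ge A+gu/4$. So $d(u)\le\tau\le\tau^2/u$.

*Case 2: $Y(\tau)<5A-gu/4$.* By (7), $X(\sigma)>5A+gu/4$. Thus $\sigma>\tau$ and $X(\sigma-1)\ge4A+gu/4$. By (3), $h(\sigma-1)>gu/4$, which implies $\sigma-1<\tau^2/u$. By Lemma 9,
$$B(u,\sigma-1)\ge B(\tau,\sigma-1)\ge A+gu/8.$$
So again $d(u)\le\tau^2/u$. ∎

### 5.3 Early alarms compensate for late alarms

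**Lemma 12.** *For every unsafe $t$,*
$$t^9\,\mathbb P\{\tau\ge t\}\le2\eta\,(8/g)^9\;\mathbb E\big[\tau^9\,\mathbb I[\tau\text{ is safe},\ \tau<t]\big].$$

*Proof.* Among the unsafe times $v\le t$, choose one that maximizes $v^9\mathbb P\{\tau\ge v\}$, and let $P=\mathbb P\{\tau\ge v\}$.

Let arm $i$ attain $Y(v)$. By (6), $\tau\ge v$ implies $\sum_{A<s\le v}z_i(s)>3A-gv/2$. Lemma 7 therefore gives
$$\mathbb P\{\tau\ge gv/8\}\ge P/\eta.$$
Let $v'\le v$ be the first unsafe time that is at least $gv/8$. By the choice of $v$ and by (2),
$$\mathbb P\{\tau\ge v'\}\le(8/g)^9P\le P/(2\eta).$$
So $\mathbb P\{gv/8\le\tau<v'\}\ge P/(2\eta)$, and on this event $\tau$ is safe and smaller than $t$. The expectation in the lemma is thus at least $(g/8)^9v^9P/(2\eta)$. Finally, $v^9P\ge t^9\mathbb P\{\tau\ge t\}$. ∎

**Lemma 13.** $\mathbb E\big[2\tau\,\mathbb I[\tau\text{ is critical}]\big]\le\mathbb EG(\tau)$.

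*Proof.* For each interval $[2^k,2^{k+1})$ that contains a critical time, let $t_k$ be the first such time. By Lemma 12, the left side is at most
$$\sum_k4t_k\,\mathbb P\{\tau\ge t_k\}\le8\eta\,(8/g)^9\;\mathbb E\Big[\mathbb I[\tau\text{ is safe}]\sum_{k:t_k>\tau}\frac{\tau^9}{t_k^8}\Big].$$
Fix a safe $u$ and let $t_*$ be the smallest $t_k>u$, if there is one. Then $\sum_{k:t_k>u}t_k^{-8}\le3t_*^{-8}$. Since $t_*$ is critical, $d(u)\le t_*^2/u$, and so
$$u^9/t_*^8\le4608\,m\,G(u)/g^2.$$
The left side of the lemma is therefore at most
$$24\cdot4608\cdot8^9\cdot\frac{\eta m}{g^{11}}\;\mathbb EG(\tau)\le2^{44}g^{22}\,\mathbb EG(\tau)\le\mathbb EG(\tau),$$
by (2) and $g\le1/4$. ∎

Lemmas 11 and 13 give $\mathbb E\Lambda^+\le\mathbb EG(\tau)+11A+3$. By Lemma 10, the term $\mathbb EG(\tau)$ cancels in (4). Hence $\mathbb ER(n)=O(A)$, which is the second claim of Theorem 3.

## 6 The stochastic analysis

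Assume that the problem is stochastic and satisfies the conditions of Theorem 3, with $C_{\rm sto}$ large enough. We show that with high probability the leader is optimal and no alarm occurs.

**Lemma 14.** *With probability at least $1-2/n^2$, Stage 1 makes the best arm the leader, $\theta\le\mu^*$, and every other arm satisfies*
$$T_i(A)\le73(\log n)/\Delta_i^2,\qquad g_i\ge\Delta_i/7,\qquad\mu_i\le\theta_i-g_i.$$

*Proof.* By Hoeffding's inequality, with probability at least $1-2/n^2$ the mean of the first $k$ samples of each arm is within $\omega_k$ of its expectation, for all $k\le n$. Then $\theta\le\mu^*$. An arm evicted after sweep $k$ satisfies
$$\mu_i+2g_i\le\hat\mu_i+3\omega_k\le\hat\mu^*-\omega_k\le\theta.$$
In particular, the best arm is never evicted.

Arm $i$ is evicted at the latest when $6\omega_k\le\Delta_i$, hence after at most $73(\log n)/\Delta_i^2$ sweeps. This also gives $g_i\ge\Delta_i/7$. The sweeps take at most $146\log n\sum_{i:\Delta_i>0}\Delta_i^{-2}\le A$ steps. ∎

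**Lemma 15.** *Condition on an outcome of Stage 1 as in Lemma 14, and let $i\ne1$. With probability at least $1-3/n^3$, arm $i$ is played fewer than $M_i=\lceil12b_i\log n\rceil$ times in Stage 2, and $V_i(t)\ge n^{-1/4}$ throughout that stage.*

The proof is in Appendix D. By Lemma 14, $M_i=O(\log n\,\log(2m/\Delta)/\Delta_i^2)$. The gap condition therefore gives $\sum_ib_i\le\sum_iM_i<n^{1/4}$.

On the events of Lemma 15, alarm (a) does not occur. Neither does alarm (c), since $\sum_ip_i(t+1)\le\sqrt n/A<1$. For alarm (b), $\theta\le\mu^*$ gives
$$\sum_{A<s\le t}[\theta-x_{I_s}(s)]\le N(t)+\sum_{A<s\le t}[\mu_{I_s}-x_{I_s}(s)].$$
By the Hoeffding–Azuma inequality, the last sum stays below $A/2$ with probability at least $1-n^{-16}$.

So with probability at least $1-1/n$ we have $\tau=n$ and $T_i(n)\le73(\log n)/\Delta_i^2+M_i$ for all $i\ne1$. This completes the proof of Theorem 3.

## Appendix A. Concentration inequalities

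We use the following standard facts. For (b) and (c), see McDiarmid (1998).

**Lemma 16.** *Let $D_1,\dots,D_k$ be martingale differences and let $z>0$.*

(a) (Ville) *A nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.*

(b) (Hoeffding–Azuma) *If, given the past, each $D_s$ lies in an interval of length $\ell$, then*
$$\mathbb P\Big\{\max_t\sum_{s\le t}D_s\ge z\Big\}\le\exp\big(-2z^2/(k\ell^2)\big).$$

(c) (Bernstein) *If $D_s\le b$ and the conditional variances sum to at most $\Sigma$, then*
$$\mathbb P\Big\{\sum_sD_s\ge z\Big\}\le\exp\big(-z^2/(2\Sigma+2bz/3)\big).$$

(d) *If $J_s\in\{0,1\}$ has conditional mean $p_s$, then with probability at least $1-\delta$, $\ \sum_{s\le t}J_s\le2\sum_{s\le t}p_s+\log(1/\delta)$ for all $t$.*

Statement (d) is (a) applied to $\exp(\sum_{s\le t}[J_s-2p_s])$.

## Appendix B. Proof of the lower bound (Theorem 2)

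Let $\kappa=(1-\alpha)/4\le1/8$. As $K/\Delta\ge8$, a large $C_\alpha$ ensures that $n$ is large in terms of $\alpha$ and that $K/\Delta\le n^{\kappa/2}$. The claimed regret bound is then below $n^{1/8}$. So we may assume $\overline R_{\rm sto}(n)\le n^{1/8}$ and prove the bound for each arm.

Label the arms so that arm 1 is optimal and $\Delta_2=\Delta$, and fix $j\ne1$. Let $E(t')$ be the event that arms other than 1 are played at most $n^{1/4}$ times up to time $t'$. By Markov's inequality, $\mathbb P_{\rm sto}\{E(t')\}\ge1/2$. All adversaries below give Bernoulli rewards.

**Lemma 17.** *Suppose that up to time $t'$ an adversary uses the means $\mu_i$, except that during $(t,t']$ arm $j$ has mean $\mu_j$ or $\mu_1+\Delta_j$, as a function of the earlier choices. Let $\overline T$ be the expected number of plays of arm $j$ during $(t,t']$ in the stochastic problem. Then*
$$\mathbb P_{\rm adv}\{E(t')\}\ge\tfrac14\exp(-44\Delta_j^2\overline T).$$

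*Proof.* The two means differ by $2\Delta_j$ and lie in $[1/4,3/4]$. Their relative entropy is thus at most $(2\Delta_j)^2/(3/16)\le22\Delta_j^2$. By the chain rule and data processing, as in Garivier et al. (2019),
$$22\Delta_j^2\overline T\ge\mathbb P_{\rm sto}\{E(t')\}\log\frac1{\mathbb P_{\rm adv}\{E(t')\}}-\log2.$$
Now use $\mathbb P_{\rm sto}\{E(t')\}\ge1/2$. ∎

**A logarithmic bound.** Give arm $j$ the mean $\mu_1+\Delta_j$ at all times. This adversary has memory $0$, and its expected regret is at least $\frac12\Delta_jn\,\mathbb P_{\rm adv}\{E(n)\}$. Lemma 17 gives $\exp(-44\Delta_j^2\mathbb E_{\rm sto}T_j(n))\le8n^{\alpha-1}/\Delta\le n^{-\kappa}$, that is,
$$44\Delta_j^2\,\mathbb E_{\rm sto}T_j(n)\ge\kappa\log n.\tag{8}$$

**Phases.** Consider the disjoint phases $(t,4t]$ with $t=4^k\lceil n^{1-2\kappa}\rceil$, $k\ge0$, and $4t\le n$. There are at least $\kappa\log n$ of them, and $t\ge n^{3/4}$. Fix one phase, let $\overline T$ refer to it, and write $E=E(4t)$. Both adversaries below use the means $\mu_i$ up to time $t$ and give zero rewards after time $4t$. During the phase, means that are not specified remain $\mu_i$.

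Let $\rho_i=\sum_s[f_i(s)-f_{I_s}(s)]$. The regret against arm $i$ differs from $\rho_i$ by a martingale of variance at most $n$. Hence $\mathbb ER(n)\ge\mathbb E\max\{\rho_i,\rho_j\}-2\sqrt n$ for any $i$.

Suppose that an adversary covered by the player's guarantee satisfies, for some arm $i$ and some $a\ge0$,
$$\rho_j\ge\Delta_jt\ \text{ on }E,\qquad\rho_i\ge-a\Delta_jt\ \text{ always}.$$
Then $3n^\alpha\ge\Delta_jt\,(\mathbb P_{\rm adv}\{E\}-a)$, and so
$$\mathbb P_{\rm adv}\{E\}\le a+3n^{-\kappa}.\tag{9}$$

**The first adversary.** Fix an integer $1\le w\le n^{1/4}$. During the phase, arm $j$ has mean $\mu_1+\Delta_j$, unless it was played in one of the preceding $w$ steps. This adversary has memory $w$ and influence $2\Delta_jw$.

The steps at which the player collects the raised mean are more than $w$ apart. So $\rho_1\ge-4\Delta_jt/w$. On $E$,
$$\rho_j\ge-\Delta_jt+3\Delta_jt-(2w+1)\Delta_jn^{1/4}\ge\Delta_jt.$$
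Thus (9) applies with $a=4/w$. Choosing $w=\lfloor\min\{m/(2\Delta_j),n^{1/4}\}\rfloor$ and using Lemma 17, we get
$$\tfrac14\exp(-44\Delta_j^2\overline T)\le16\Delta_j/m+11n^{-\kappa}.\tag{10}$$

**The second adversary** (for $j\ne2$). Let $w=\lceil\sqrt n\rceil$, $J_s=\mathbb I[I_s\ne1]$, and
$$\varphi(s)=\frac1w\Big(\sum_{s-w\le s'<s}J_{s'}-n^{1/4}\Big)^+\in[0,1].$$
During the phase, arm $j$ has mean $\mu_1+\Delta_j$ and arm 2 has mean $\mu_2+\Delta_j\varphi(s)$. One choice changes at most $w$ means, each by at most $\Delta_j/w$. So the influence is at most $1$.

On $E$ we have $\varphi=0$ throughout the phase. Hence $E$ has the same probability as under the adversary that raises only arm $j$, and the bound of Lemma 17 holds. Also, $\rho_j\ge2\Delta_jt-\Delta_jn^{1/4}\ge\Delta_jt$ on $E$.

No mean exceeds $\mu_1+\Delta_j$. So in every step of the phase,
$$f_2(s)-f_{I_s}(s)\ge-\Delta+\Delta_j[\varphi(s)-J_s].$$
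Every $J_{s'}$ with $t<s'\le4t-w$ is counted in $w$ windows of the phase. Therefore
$$\sum_{t<s\le4t}[\varphi(s)-J_s]\ge-w-3tn^{1/4}/w\ge-5tn^{-1/4}.$$
Including the first $t$ steps, we always have $\rho_2\ge-4\Delta t-5\Delta_jtn^{-1/4}$. By (9),
$$\tfrac14\exp(-44\Delta_j^2\overline T)\le4\Delta/\Delta_j+8n^{-\kappa}.\tag{11}$$

**Conclusion.** For $j\ne2$ take the better of (10) and (11), and for $j=2$ take (10). Since $\min\{\Delta_j/m,\Delta/\Delta_j\}\le\sqrt{\Delta/m}$ and $m/\Delta\le n^2$,
$$\tfrac14\exp(-44\Delta_j^2\overline T)\le16\sqrt{\Delta/m}+11n^{-\kappa}\le27(\Delta/m)^{\kappa/2}.\tag{12}$$
Taking logarithms and summing over the phases gives
$$44\Delta_j^2\,\mathbb E_{\rm sto}T_j(n)\ge\kappa\log n\,\Big(\frac\kappa2\log\frac m\Delta-5\Big).$$
Adding six times (8), we obtain
$$\mathbb E_{\rm sto}T_j(n)\ge\frac{\kappa^2}{616}\cdot\frac{\log n\,\log(2m/\Delta)}{\Delta_j^2}.$$

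For memory $m$, use only the first adversary, with $w=\min\{m,\lfloor n^{1/4}\rfloor\}$. The right side of (12) becomes $4/m+11n^{-\kappa}\le27m^{-\kappa/2}$. The same calculation then gives the bound with $\log(2m)$. ∎

## Appendix C. Proofs for SABI against adversarial bandits

### C.1 Proof of Lemma 7

Let $u=\max\{A,\lceil gv/8\rceil\}$. Then $u\le v$, $\ u-A\le gv/8$, and $\{\tau\ge gv/8\}=\{\tau\ge u\}$. Condition on a past $\mathcal H_u$ with $\tau\ge u$. For $u<s\le\min\{v,\tau\}$, consider the martingale differences
$$D_s=f_i(s)-\theta_i-\frac{\mathbb I[I_s=i]}{p_i(s)}[x_i(s)-\theta_i],\qquad D'_s=x_{I_s}(s)-f_{I_s}(s),$$
and set both to zero at other times.

Since $1\le1/p_i(s)\le v/b_i$, Bernstein's inequality applies to $D_s$ with $b=2v/b_i$ and $\Sigma=v^2/b_i$. It gives
$$\mathbb P\Big\{\sum_sD_s\ge g_iv/8\Big\}\le\exp(-g_i^2b_i/192)=e^{-L}.$$
By the Hoeffding–Azuma inequality, $\mathbb P\{\sum_sD'_s\ge A\}\le\exp(-A^2/(2n))\le n^{-64}$.

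Suppose that $\tau\ge v$ and that neither deviation occurs. We bound each term with $s\le u$ by $1$ and apply Lemma 6(c). With all sums taken over $A<s\le v$, this gives
$$\sum[f_i(s)-\theta_i]\le\frac{gv}8+\frac{g_iv}4,\qquad\sum[x_{I_s}(s)-f_{I_s}(s)]\le\frac{gv}8+A.$$
Now write
$$z_i(s)=[f_i(s)-\theta_i]-g_i+[\theta-x_{I_s}(s)]+[x_{I_s}(s)-f_{I_s}(s)]+[f_{I_s}(s)-f_1(s)].$$
By Lemma 6(b),
$$\sum z_i(s)\le\frac{gv}4+\frac{g_iv}4-g_i(v-A)+2A+n^{1/4}+2\le3A-\frac{gv}2.$$
So the event in the lemma has conditional probability at most $\eta$. ∎

### C.2 Proof of Lemma 8

Condition on $\mathcal H_\tau$. Both claims are trivial if Stage 3 is empty, so assume that it is not. Given the past, $\hat z_i(s)$ has mean $z_i(s)$ and second moment at most $2/q$. Also $|\zeta\hat z_i(s)|\le1/2$.

*Proof of (a).* For $\tau\le u\le t\le\sigma$ let
$$P_i(u,t)=\prod_{u<s\le t}(1+\zeta\hat z_i(s)),\qquad z_i(u,t)=\sum_{u<s\le t}z_i(s).$$
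Then $S_i(t)=\sum_{u=\tau}^tP_i(u,t)$.

We have $1/(1+a)\le1-a+2a^2$ for $|a|\le1/2$, and $\zeta^2/q=(\log n)/\tau$. So for fixed $i$ and $u$, both
$$P_i(u,t)\,e^{-\zeta z_i(u,t)}\qquad\text{and}\qquad P_i(u,t)^{-1}\,e^{\zeta z_i(u,t)}\,n^{-4(t-u)/\tau}$$
are supermartingales in $t$, when stopped at $\sigma$. By Ville's inequality and a union bound, with probability at least $1-2/n$ none of them reaches $n^3$. In that case
$$n^{-3-4t/\tau}e^{\zeta X(t)}\le S(t)\le n^5e^{\zeta X(t)}.$$
As $X(t)\ge0$, the upper bound gives $U(t)\le X(t)$. The lower bound gives
$$X(t)\le U(t)+\frac{12t\log n}{\tau\zeta}=U(t)+\epsilon(t).$$
The bound on $N(t)-N(\tau)$ is Lemma 16(d) with $\delta=1/n$.

*Proof of (b).* Let $\hat z(t)=\sum_{i\ne1}\pi_i(t)\hat z_i(t)$. By convexity, its conditional second moment is at most $2/q$. Explorations cost at most $Kq$ per step in expectation, so
$$\mathbb E\Gamma\ge\mathbb E\sum_{\tau<t\le\sigma}\gamma(t)U(t-1)\hat z(t)-Kqn.\tag{13}$$

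The update gives $S(t)=S(t-1)(1+\zeta\hat z(t))+K-1$. If $U(t)>0$, then $S(t)>n^5$, and hence
$$\log S(t)\le\log S(t-1)+\zeta\hat z(t)+2n^{-4}.$$
Since $q\ge n^{-2}$, we have $\zeta\ge n^{-3/2}$, and so $U(t)\le U(t-1)+\hat z(t)+1/n$. Thus $U(t)^2\le(U(t-1)+\hat z(t)+1/n)^2$, and this last inequality also holds if $U(t)=0$. Rearranging,
$$2U(t-1)\hat z(t)\ge U(t)^2-U(t-1)^2-\Big[\frac{2U(t-1)}n+\Big(\hat z(t)+\frac1n\Big)^2\Big].$$
As $U(t-1)<h(t-1)\le n/48$, the bracket has conditional mean at most $3/q$.

Because $\gamma$ is decreasing and $U(\tau)=0$,
$$\sum_{\tau<t\le\sigma}\gamma(t)\big[U(t)^2-U(t-1)^2\big]\ge\gamma(\sigma)U(\sigma)^2.$$
Substituting into (13) and using (1),
$$\mathbb E\Gamma\ge\tfrac12\mathbb E\big[\gamma(\sigma)U(\sigma)^2\big]-\frac3{16mq}-Kqn\ge\tfrac12\mathbb E\big[\gamma(\sigma)U(\sigma)^2\big]-\frac A4.\qquad∎$$

## Appendix D. Proof of Lemma 15

Write $\lambda=\lambda_i\le g_i/24$ and $M=M_i$. The successive rewards observed from arm $i$ in Stage 2 form the beginning of an i.i.d. sequence $x^{(1)},x^{(2)},\dots$. Let
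$$\xi_k=-\log\big(1-\lambda(x^{(k)}-\theta_i)\big),\qquad Z_0=0,\qquad Z_k=(Z_{k-1}+\xi_k)^+.$$
After $k$ plays of arm $i$ we have $V_i=e^{-Z_k}$. The variables $\xi_k$ lie in an interval of length $2\lambda$ that contains $0$. Since $-\log(1-a)\le a+a^2$ for $|a|\le1/2$, and $\mu_i\le\theta_i-g_i$,
$$\mathbb E\xi_k\le-\lambda g_i+\lambda^2\le-\lambda g_i/2.$$

*The bound on $V_i$.* Hoeffding's lemma gives $\mathbb Ee^{24\xi_k}\le\exp(-12\lambda g_i+288\lambda^2)\le1$. So a fixed block of consecutive $\xi_k$ has sum at least $\frac14\log n$ with probability at most $n^{-6}$. Each positive $Z_k$ is such a block sum. Hence $V_i\ge n^{-1/4}$ throughout, with probability at least $1-n^{-4}$.

*Most plays are made while $Z<1$.* Let $\psi(a)=a^2/2$ for $|a|\le1$ and $\psi(a)=|a|-1/2$ otherwise. Put $a_k=\psi'(Z_{k-1})=\min\{Z_{k-1},1\}$. Since $\psi'$ is 1-Lipschitz,
$$\psi(Z_k)\le\psi(Z_{k-1}+\xi_k)\le\psi(Z_{k-1})+a_k\xi_k+2\lambda^2.$$
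Sum over $k\le M$ and apply the Hoeffding–Azuma inequality to $a_k(\xi_k-\mathbb E\xi_k)$. With probability at least $1-n^{-3}$,
$$0\le\psi(Z_M)\le-\frac{\lambda g_i}2\sum_{k\le M}a_k+\lambda\sqrt{6M\log n}+2\lambda^2M.$$
As $M\ge2304(\log n)/g_i^2$, this yields
$$\sum_{k\le M}a_k\le\frac M6+\frac2{g_i}\sqrt{6M\log n}<\frac M2.$$
So if arm $i$ were played $M$ times, more than $M/2$ of these plays would be made while $V_i>1/e$.

*Such plays are rare.* While $V_i(t-1)>1/e$, we have $p_i(t)\le eb_i/t$. These probabilities sum to at most $eb_i\log n$. By Lemma 16(d), with probability at least $1-n^{-3}$ the number of such plays is at most
$$(2eb_i+3)\log n<6b_i\log n\le M/2.$$
Hence arm $i$ is played fewer than $M$ times. A union bound over the three failure events completes the proof. ∎
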